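# Debiasing the Diffusion Approximation: Square Root Convergence Uniformly in the Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic differential equation (SDE) often serves as an approximation to a Markov chain that takes $N$ small steps. Simulating the SDE leaves a bias that no refinement of the time grid can remove, while simulating the chain costs $N$ per replication. We construct an exactly unbiased estimator for the expectation of a Lipschitz function of the chain's final state, with variance and expected work bounded uniformly in $N$. It uses only a one-step simulator and formulas for the first two moments of an increment. We assume a fixed dimension, a Lipschitz drift, a bounded, Lipschitz and uniformly elliptic diffusion matrix, Hölder continuous third moments, and sub-Gaussian increments (four moments suffice if the drift is bounded). We also prove matching lower bounds. For payoffs that are Hölder of order $q\in(0,1]$, the worst-case cost of accuracy $\epsilon$ is of order $N^{1-q}\epsilon^{-2}$ once $\epsilon$ is below a constant multiple of $N^{-q/2}$. If the drift is not supplied, direct simulation is optimal in order in the worst case.

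## 1 Introduction

A Monte Carlo calculation based on an SDE model can be biased for two reasons. First, the SDE must be discretized. Second, the SDE may itself be an idealization of a discrete system, such as a queue with many servers or a price that moves by many small non-Gaussian shocks. Rhee and Glynn (2015) showed how to remove the first bias while keeping the square root convergence rate, using a randomization idea found independently by McLeish (2011). This paper shows that, under conditions stated below, the second bias can be removed as well.

Let $h=1/N$, and consider a Markov chain $(X_k:k\ge0)$ in $\mathbb R^d$ whose increment $\Delta$ from state $x$ satisfies

$$\mathbf E_x\Delta=h\,\mu(x),\qquad \mathbf E_x\Delta\Delta^{\top}=h\,a(x).\tag{1}$$

The functions $\mu$ and $a$ are known. They define the diffusion approximation

$$dY(t)=\mu(Y(t))\,dt+a(Y(t))^{1/2}\,dB(t),\qquad Y(0)=X_0=x_0.\tag{2}$$

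The rest of the law of $\Delta$ is unknown, and is accessible only through a simulator that draws one increment from a given state. We wish to compute $\alpha_N=\mathbf Ef(X_N)$. Direct simulation attains root mean square error (RMSE) $\epsilon$ at a cost of order $N\epsilon^{-2}$. Methods that target (2), including the exact sampler of Blanchet, Jin and Liu (2026), converge to $\mathbf Ef(Y(1))$, which typically differs from $\alpha_N$ by order $N^{-1/2}$.

Two earlier lines of work come closest to our problem. Henderson and Glynn (2002) build martingale control variates for a Markov process from the value function of a simpler approximating process. This requires that function to be available, and each replication still simulates the original process. Anderson and Higham (2012) construct an unbiased multilevel estimator, in the spirit of Giles (2008), for population processes. In the classical scaling, with accuracy measured on the scale of the fluctuations, its cost is $O(\epsilon^{-2}\log^2N+N)$; see Anderson, Higham and Sun (2018). That method couples the Poisson processes driving known reaction channels, so it does not apply to a general simulator.

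Our main result, Theorem 1, gives an unbiased estimator of $\alpha_N$ whose variance and expected work are both bounded uniformly in $N$. The payoff and the coefficients are Lipschitz, $a$ is bounded and uniformly elliptic, and the increments satisfy the moment conditions A2 and A3 below. We need no transition probabilities, no coupling of the chain with the diffusion, and no closed form for the value function. The cost of accuracy $\epsilon$ falls from $N\epsilon^{-2}$ to $\epsilon^{-2}$. Theorems 2 and 3 show that this is optimal for $\epsilon$ below a constant multiple of $N^{-1/2}$. They also show that Lipschitz continuity of the payoff and of the drift cannot be weakened to Hölder continuity of any lower order.

The construction starts from the comparison of generators familiar from Stein's method (Gurvich 2014, Braverman and Dai 2017). It writes the bias of (2) as a sum of $N$ terms, each equal to $h$ times an expression in the first two derivatives of the diffusion's value function. We replace each derivative by an independent unbiased estimate of constant cost. These estimates are crude, but their errors add up only to order $N^{-1/2}$, which is the size of the bias itself. The sum can therefore be sampled with probability $1/N$ and given weight $N$. There is no slack in this balance, and the main difficulty is to avoid losing logarithmic factors.

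Section 2 states the main theorem and constructs the estimator. Section 3 bounds its variance. Section 4 treats the cases in which the uniform rate is impossible. Section 5 constructs the derivative estimates and gives examples.

## 2 A Two-Level Randomization and Uniform Square Root Convergence

Fix $d\ge1$, $L\ge1$ and $\gamma\in(0,1]$. The chain takes values in a Borel set $S\subseteq\mathbb R^d$, which may be a lattice. The chain, $\mu$, $a$ and $f$ may all depend on $N$.

**A1.** Equation (1) holds on $S$. The functions $\mu$ and $a$ are defined and $L$-Lipschitz on $\mathbb R^d$, with $L^{-1}I\le a\le LI$, $|\mu(0)|\le L$ and $|x_0|\le L$.

**A2.** Either (i) $|\mu|\le L$, and $\mathbf E_x|\Delta|^4\le Lh^2$ for all $x\in S$; or (ii) $\mathbf E_x\exp(|\Delta|^2/(Lh))\le2$ for all $x\in S$.

**A3.** The tensor $\kappa(x)=h^{-3/2}\mathbf E_x\Delta^{\otimes3}$ satisfies $|\kappa(x)-\kappa(y)|\le L|x-y|^\gamma$ for $x,y\in S$.

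The algorithm is given $d,L,N,x_0$ and can evaluate $\mu,a,f$. It does not know $\kappa$ or $\gamma$. We charge one unit of work for an evaluation, a simulator call, a uniform or normal variate, or an elementary operation on real numbers. We write $A\lesssim B$ when $A\le CB$ with $C$ depending only on $d,L,\gamma$.

**Theorem 1.** *Assume A1–A3, and let $f$ be 1-Lipschitz. The estimator $Z$ defined in (8) satisfies*

$$\mathbf EZ=\alpha_N,\qquad \mathbf E(Z-f(x_0))^2\lesssim1,\qquad \mathbf E[\text{work to generate }Z]\lesssim1.$$

*If A3 is dropped, the same holds with the second bound replaced by a constant multiple of $\log^2(2N)$.*

Averaging independent copies of $Z$ thus gives RMSE $\epsilon\le1$ at expected cost $O(\epsilon^{-2})$, uniformly in $N$. For each fixed $N$, the central limit theorem of Glynn and Whitt (1992) applies, with a work-variance product that is bounded in $N$.

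Let $\mathcal Lg=\mu\cdot\nabla g+\frac12a:D^2g$ be the generator of (2), where $A:B=\sum A_{ij}B_{ij}$, and let $P_\tau$ be its semigroup. The value function $v(\tau,x)=P_\tau f(x)$ is a classical solution of $\partial_\tau v=\mathcal Lv$ for $\tau>0$. The following result is proved in Section 5.

**Proposition 1.** *Assume A1 and let $f$ be 1-Lipschitz. For each $\lambda>0$ there is a constant $K=K(d,L,\lambda)$ with the following property. For $\tau\in(0,1]$ and $x\in\mathbb R^d$, one can generate unbiased estimators $V_0,V_1,V_2$ of $v,\nabla v,D^2v$ at $(\tau,x)$, with expected work at most $K$, such that*

$$\tau^{-1/2}|V_0(\tau,x)-f(x)|+|V_1(\tau,x)|+\tau^{1/2}|V_2(\tau,x)|\le Ke^{\lambda|\mu(x)|^2}.\tag{3}$$

Put $\tau_k=1-(k+1)h$ and $\Delta_k=X_{k+1}-X_k$. For $k\le N-2$, draw $r$ uniformly on $(\tau_k,\tau_k+h)$, draw $\theta$ with density $2(1-\theta)$ on $(0,1)$, and set

$$R_k=h\,\mu(X_k)\cdot\big(V_1(\tau_k,X_k)-V_1(r,X_k)\big)+\tfrac12V_2(\tau_k,X_k+\theta\Delta_k):\Delta_k\Delta_k^\top-\tfrac h2V_2(r,X_k):a(X_k).\tag{4}$$

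For the last step, set $R_{N-1}=f(X_N)-V_0(h,X_{N-1})$. Every use of $V_0,V_1,V_2,r,\theta$ involves fresh randomness. Taylor's formula, (1) and $\partial_\tau v=\mathcal Lv$ give

$$m_k(x)\triangleq\mathbf E[R_k\mid X_k=x]=\mathbf E_xv(\tau_k,x+\Delta)-v(\tau_k+h,x).\tag{5}$$

Hence $\sum_{k<N}\mathbf ER_k$ telescopes to $\alpha_N-v(1,x_0)$.

We will need two moment bounds. The Burkholder and Gronwall inequalities give

$$\big(\mathbf E_x|X_k-x|^4\big)^{1/4}\lesssim(kh)^{1/2}(1+|x|),\qquad kh\le2.\tag{6}$$

Under A2(ii), the martingale part of the chain has conditionally sub-Gaussian increments of scale $h^{1/2}$. Gronwall's inequality then gives $\mathbf E\exp(c\max_{k\le N}|X_k|^2)\lesssim1$ for some $c=c(d,L)>0$. Under A2(i), the right side of (3) is bounded. In either case we can fix $\lambda=\lambda(d,L)$ so small that

$$\mathbf ER_k^2\lesssim h^2/\tau_k\quad(k\le N-2),\qquad \mathbf ER_{N-1}^2\lesssim h.\tag{7}$$

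Summing (7) loses a factor $\log N$, coming from the steps near the end of the path. These steps are cheap to repeat, so we average over several continuations. Giles and Haji-Ali (2024) use such branching for digital options. Let $s_j=2^{-j}$ and

$$K_j=\{k:s_{j+1}<\tau_k\le s_j\},\qquad n_j=\lceil s_j^{-1/4}\rceil,\qquad k_j=\max\big(0,\,N-\lceil4s_j^{1/2}N\rceil\big).$$

We consider only those $j\ge0$ for which $K_j$ is nonempty. For these, $s_j\ge h$ and $|K_j|\le s_j/h$, and every $k\in K_j$ satisfies $k\ge N-2s_jN$ and $k\ge k_j$.

**Algorithm 1 (the correction $D$).**

1. Simulate $X_0,\dots,X_N$ and set $D=R_{N-1}$.
2. For each $j$, run $n_j$ independent continuations of the chain from $X_{k_j}$ to time $N$. On each one, compute $B_j=\sum_{k\in K_j}R_k$. Add the average $\bar B_j$ of these values to $D$.

Let $J$ be an independent Bernoulli variable with mean $1/N$. Our estimator is

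$$Z=V_0(1,x_0)+NJD,\tag{8}$$

where $D$ is generated only if $J=1$. This is the independent-sum estimator of Rhee and Glynn (2015), with the diffusion as its first level and the chain as its second.

**Proposition 2.** *Under the assumptions of Theorem 1, $\mathbf ED^2\lesssim h$. Without A3, $\mathbf ED^2\lesssim h\log^2(2N)$.*

*Proof of Theorem 1.* Each continuation, joined to the main path, has the law of the chain. Hence $\mathbf ED=\alpha_N-v(1,x_0)$, and $Z$ is unbiased. The expected work for $D$ is $\lesssim N+\sum_jn_j(N-k_j)\lesssim N\sum_js_j^{1/4}\lesssim N$, and it is incurred with probability $1/N$. Finally, (3) gives $\mathbf E(Z-f(x_0))^2\lesssim1+N\,\mathbf ED^2$, and Proposition 2 applies. □

Under A1–A3, Proposition 2 also gives $|\alpha_N-\mathbf Ef(Y(1))|\lesssim N^{-1/2}$.

## 3 The Variance of the Correction

The leading term of $m_k$ should be $\frac16h^{3/2}\kappa\cdot D^3v$. Under Lipschitz assumptions, however, $D^3v$ need not be bounded: every dyadic spatial scale can contribute equally to it. We separate these scales in Lemma 1, and show in Lemma 2 that the chain averages out all but the extreme ones. We use the following interior Schauder estimate.

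**Result (Brandt 1969; see also Knerr 1980).** *Let $w$ be a classical solution of $\partial_rw=b(r,y)\cdot\nabla w+\frac12A(r,y):D^2w$ on $(0,1]\times\{|y|<1\}$. Suppose that $b$ and $A$ are continuous, bounded by $L$ and $L$-Lipschitz in $y$, and that $A\ge L^{-1}I$. Then the $C^{2+1/2}$ norm of $w(1,\cdot)$ on $\{|y|\le1/2\}$ is at most $C(d,L)\sup|w|$.*

No modulus of continuity in $r$ is required. This lets us handle an unbounded drift by following its flow, as in Krylov and Priola (2010). Suppose that $\partial_rw=\mathcal Lw$ for $t-s<r\le t$, where $s\le1$. Let $z'(r)=-\mu(z(r))$ with $z(t)=x$. The function $w(r,z(r)+y)$ solves an equation with drift $\mu(z(r)+y)-\mu(z(r))$. After parabolic rescaling, the Result gives, for every constant $c$,

$$s^{1/2}|\nabla w(t,x)|+s|D^2w(t,x)|+s^{5/4}[D^2w(t,\cdot)]_{1/2}\lesssim\sup_{t-s<r\le t,\ |y-z(r)|<\sqrt s}|w(r,y)-c|.\tag{9}$$

Here $[\cdot]_{1/2}$ is the Hölder seminorm on the ball of radius $\sqrt s/2$ about $x$.

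Call a function $\Phi$ on $\mathbb R^d$ *$s$-regular* if $\|D^i\Phi\|_\infty\lesssim s^{-i/2}$ for $i=0,1,2$, and the global $1/2$-Hölder seminorm of $D^2\Phi$ is $\lesssim s^{-5/4}$. By (9), $P_sg$ is $s$-regular whenever $g$ is continuous and $\|g\|_\infty\lesssim1$.

**Lemma 1.** *Let $\tau\in(0,1]$.*

*a) $\|\nabla v(\tau,\cdot)\|_\infty\lesssim1$ and $\|D^2v(\tau,\cdot)\|_\infty\lesssim\tau^{-1/2}$.*

*b) If $\tau\le r\le\tau+h\le1$, then $|\mathcal Lv(r,x)-\mathcal Lv(\tau,x)|\lesssim h\tau^{-3/2}(1+|x|)^2$.*

*c) There are a $\tau$-regular $\Phi_\tau$ and $s_i$-regular functions $\Phi_{\tau,i}$, all with values in $\mathbb R^d$, such that*

$$\nabla v(\tau,\cdot)=\Phi_\tau+\tau^{-1/2}\sum_{i:\,s_i<2\tau}s_i\,\Phi_{\tau,i}.\tag{10}$$

*Proof.* For part a, apply (9) with $t=s=\tau$. The curve $u\mapsto z(r-u)$ is a trajectory of $\mu$ that ends at $z(0)$. By Gronwall's inequality, the diffusion started within $\sqrt\tau$ of $z(r)$ is within $O(\sqrt\tau)$ of $z(0)$, in $L^2$, at time $r$. So the right side of (9) is $\lesssim\sqrt\tau$ when $c=f(z(0))$.

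For part b, apply (9) with $t=\tau$ and $s=\tau/2$ to $w(u,y)=v(u+r-\tau,y)-v(u,y)$. By part a and the equation for $v$, we have $|w|\lesssim h\tau^{-1/2}(1+|x|)$ on the region in question. This bounds $\nabla w$ and $D^2w$, and $|\mu(x)|\lesssim1+|x|$ gives the claim.

For part c, fix a coordinate vector $e$ and put $w(r,x)=(v(r,x+\delta e)-v(r,x))/\delta$. Then $|w(0,\cdot)|\le1$ and $\partial_rw=\mathcal Lw+g_r$, where

$$g_r(x)=\frac{\mu(x+\delta e)-\mu(x)}{\delta}\cdot\nabla v(r,x+\delta e)+\frac{a(x+\delta e)-a(x)}{2\delta}:D^2v(r,x+\delta e).$$

Part a gives $\|g_r\|_\infty\lesssim r^{-1/2}$. By Itô's formula,

$$w(\tau,\cdot)=P_\tau w(0,\cdot)+\int_0^\tau P_sg_{\tau-s}\,ds.$$

Split the integral over the intervals $(s_{i+1},s_i]$. We have $\int_{s_{i+1}}^{s_i\wedge\tau}(\tau-s)^{-1/2}ds\lesssim s_i\tau^{-1/2}$, so $w(\tau,\cdot)$ has a representation of the form (10), with constants independent of $\delta$. Now let $\delta\to0$ along a subsequence on which every term converges in $C^2_{\rm loc}$. Such a subsequence exists by the Arzelà–Ascoli theorem, and the bounds pass to the limit. □

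The series (10) may be differentiated once term by term. Put $\eta=\gamma/16$ and

$$\delta(s)=s^{1/2}+(h/s)^{1/2}.$$

This quantity is small unless $s$ is comparable to $1$ or to $h$, and

$$\sum_{i:\,h\le s_i\le1}\delta(s_i)^\eta\lesssim1.\tag{11}$$

For vector-valued $\Phi$, we write $\kappa\cdot D^2\Phi=\sum\kappa_{lmn}\partial_l\partial_m\Phi_n$.

**Lemma 2.** *Assume A1–A3. For $h\le s\le1$ there is an integer $\ell=\ell(s)$, with $1\le\ell\le2s^{7/8}/h$, such that for every $s$-regular $\Phi$ and every $x\in S$,*

$$\big|\mathbf E_x(\kappa\cdot D^2\Phi)(X_\ell)\big|\lesssim s^{-1}\delta(s)^\eta(1+|x|).$$

*Proof.* Write $\delta=\delta(s)$. The tensor $\kappa$ is bounded by A2, so if $\delta\ge1$ we may take $\ell=1$. Otherwise, put

$$M=\delta^{-1/4},\qquad\rho=\delta^{1/8},\qquad\ell=\lceil Ms/h\rceil.$$

Then $Ms\le\ell h\le2Ms\le2s^{7/8}$. Let $U_k=(X_k-x)/\sqrt s$ and $\Psi(y)=sD^2\Phi(x+\sqrt s\,y)$. The function $\Psi$ is bounded and $1/2$-Hölder, and it is the gradient of a bounded function. All three bounds are $\lesssim1$.

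By A3 and (6), $\mathbf E_x|\kappa(X_\ell)-\kappa(x)|\lesssim\delta^{7\gamma/8}(1+|x|)$. It therefore suffices to bound $\mathbf E_x\Psi(U_\ell)$. Let $\Psi_\rho$ be the convolution of $\Psi$ with the $N(0,\rho^2I)$ density. Then $\|\Psi-\Psi_\rho\|_\infty\lesssim\rho^{1/2}=\delta^{1/16}$ and $\|D^i\Psi_\rho\|_\infty\lesssim\rho^{-i}$ for $i\le3$.

We now use Lindeberg's replacement argument. Let $G_k$ be centered normal with covariance $(kh/s)a(x)$, and put $\psi_k(y)=\mathbf E\Psi_\rho(y+G_{\ell-k})$, so that $\psi_k(y)=\mathbf E\psi_{k+1}(y+G_1)$. Expand $\psi_{k+1}$ to second order about $U_k$, with a third-order remainder. By (1), (6) and the Lipschitz continuity of $a$, for $k<\ell$,

$$\big|\mathbf E_x[\psi_{k+1}(U_{k+1})-\psi_k(U_k)]\big|\lesssim\frac hs\left(\frac{s^{1/2}}{\rho}+\frac{(Ms)^{1/2}}{\rho^2}+\frac{(h/s)^{1/2}}{\rho^3}\right)(1+|x|).$$

There are at most $2Ms/h$ such terms, so $|\mathbf E_x\Psi_\rho(U_\ell)-\psi_0(0)|\lesssim\delta^{3/8}(1+|x|)$. Finally, $\Psi_\rho$ is the gradient of a bounded function, and $G_\ell$ has covariance at least $(M/L)I$. One integration by parts gives $|\psi_0(0)|\lesssim M^{-1/2}=\delta^{1/8}$. □

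*Proof of Proposition 2.* Fix $j$, let $k\in K_j$, and write $\tau=\tau_k$. By (5) and (1),

$$m_k(x)=\mathbf E_x\!\int_0^1\!(1-\theta)\big[D^2v(\tau,x+\theta\Delta)-D^2v(\tau,x)\big]:\Delta\Delta^\top d\theta+\int_\tau^{\tau+h}\!\big[\mathcal Lv(\tau,x)-\mathcal Lv(r,x)\big]dr.$$

By Lemma 1b, the second integral is $\lesssim h^2\tau^{-3/2}(1+|x|)^2$. Into the first we substitute the derivative of (10), in which the sum runs over $i\ge j$. An $s$-regular function $\Phi$ contributes $O(hs^{-1/2})$. By Taylor's formula and A2, its contribution also equals

$$\tfrac16h^{3/2}(\kappa\cdot D^2\Phi)(x)+O(h^{7/4}s^{-5/4}).$$

Use the first bound for the scales $s_i<h$, and the second for the other scales and for $\Phi_\tau$. Summing the geometric series, and using $\tau\ge h$, we obtain

$$m_k(X_k)=\tfrac16h^{3/2}\Big(A_k+\sum_{i\ge j:\,s_i\ge h}W_{k,i}\Big)+e_k,\tag{12}$$

where

$$A_k=(\kappa\cdot D^2\Phi_{\tau})(X_k),\qquad W_{k,i}=\tau^{-1/2}s_i\,(\kappa\cdot D^2\Phi_{\tau,i})(X_k),$$

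$$|A_k|\lesssim s_j^{-1},\qquad|W_{k,i}|\lesssim s_j^{-1/2},\qquad|e_k|\lesssim\big(h^{3/2}s_j^{-1/2}+h^{7/4}s_j^{-5/4}\big)(1+|X_k|)^2.$$

Thus $B_j$ is the sum of four parts, which we bound in turn. All sums over $k$ run over $K_j$, and $\|\cdot\|_2$ is the $L^2$ norm. Averaging over continuations never increases this norm.

*The martingale part.* The variables $R_k-m_k(X_k)$ are martingale differences. By (7), their sum has norm $\lesssim h^{1/2}$. Given the main path, the $n_j$ copies of this sum are independent and centered. Their average therefore has norm $\lesssim h^{1/2}s_j^{1/8}$.

*The terms $A_k$.* The sum $A=h^{3/2}\sum_kA_k$ satisfies $|A|\lesssim h^{1/2}$. Its average over the continuations is therefore within $O(h^{1/2}s_j^{1/8})$ of $\mathbf E[A\mid X_{k_j}]$ in norm. If $s_j\le1/16$, then every $k\in K_j$ satisfies $k-k_j\ge2s_j^{1/2}N\ge\ell(\tau_k)$. Condition first on $X_{k-\ell(\tau_k)}$, and apply Lemma 2 and (6), to get

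$$\big\|\mathbf E[A\mid X_{k_j}]\big\|_2\lesssim h^{1/2}\delta(s_j)^\eta.$$

If $s_j>1/16$, the same bound follows from $|A|\lesssim h^{1/2}$.

*The terms $W_{k,i}$.* Fix $i$ and put $\ell=\ell(s_i)$. Let $\bar W_k=\mathbf E[W_{k,i}\mid X_{k-\ell}]$ for $k\ge\ell$, and $\bar W_k=0$ for $k<\ell$. Lemma 2 gives $\|\bar W_k\|_2\lesssim s_j^{-1/2}\delta(s_i)^\eta$. The variables $W_{k,i}-\bar W_k$ are $O(s_j^{-1/2})$, and two of them are orthogonal if their indices differ by at least $\ell$. Hence

$$h^{3/2}\Big\|\sum_kW_{k,i}\Big\|_2\lesssim h^{3/2}\Big((\ell/h)^{1/2}+h^{-1}s_j^{1/2}\delta(s_i)^\eta\Big)\lesssim h^{1/2}\big(s_i^{7/16}+s_j^{1/2}\delta(s_i)^\eta\big).$$

By (11), the sum of these bounds over the indices $i$ in (12) is $\lesssim h^{1/2}s_j^{7/16}$.

*The remainders.* By (6), $\|\sum_ke_k\|_2\lesssim h^{1/2}\big(s_j^{1/2}+(h/s_j)^{1/4}\big)$.

Together, the four bounds give $\|\bar B_j\|_2\lesssim h^{1/2}\delta(s_j)^\eta$. By (7) and (11), $\|D\|_2\lesssim h^{1/2}$.

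Assumption A3 entered only through Lemma 2. Without it, the pointwise bounds on $A_k$ and $W_{k,i}$ give $\|\bar B_j\|_2\lesssim h^{1/2}(1+s_j^{1/2}\log(2N))$. There are $O(\log(2N))$ blocks, which proves the second claim. □

## 4 Sub-canonical Convergence

We now ask what happens when the data are less regular, or when less is known about the chain.

**Theorem 2.** *Assume A1–A3, and let $|f(x)-f(y)|\le|x-y|^q$ for some $q\in(0,1]$. There is an unbiased estimator of $\alpha_N$ with expected work $\lesssim1$ and variance $\lesssim N^{1-q}$.*

*Proof.* Let $f_h$ be the multilinear interpolant of $f$ on the grid $\sqrt h\,\mathbb Z^d$. Its Lipschitz constant is $\lesssim h^{(q-1)/2}$, and $|f-f_h|\lesssim h^{q/2}$. Estimate $\mathbf Ef_h(X_N)$ by Theorem 1, and add an independent copy of $NJ\,(f-f_h)(X_N)$. Each part has expected work $\lesssim1$ and variance $\lesssim N^{1-q}$. □

The next theorem applies to all algorithms, biased or not. An algorithm may call the simulator at adaptively chosen states, and only these calls are counted. It is required to have RMSE at most $\epsilon$ on every instance of the class considered.

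**Theorem 3.** *Let $d=1$, $L=6$, $\gamma=1$, $N\ge4$ and $q\in(0,1]$. There is an absolute constant $c>0$ for which the worst-case expected number of simulator calls obeys the following bounds.*

*a) Under the assumptions of Theorem 2, it is at least $cN^{1-q}\epsilon^{-2}$ for $\epsilon\le cN^{-q/2}$.*

*b) The same bound holds for $f(x)=x$ if, in A1–A3, the drift is only required to be Hölder of order $q$ with constant 1.*

*c) Under the assumptions of Theorem 1, if $\mu$ is not supplied, it is at least $cN\epsilon^{-2}$ for $\epsilon\le c$.*

*Proof.* We use Le Cam's two-point method. Suppose that two instances share all the data supplied to the algorithm, and that their values of $\alpha_N$ differ by at least $4\epsilon$. By Chebyshev's inequality, the algorithm's output distinguishes them with both error probabilities at most $1/4$. The Kullback–Leibler divergence between the two laws of its transcript is then at least $\frac12\log3$. If each call contributes at most $\chi$ to this divergence, the chain rule shows that the expected number of calls is at least $(\log3)/(2\chi)$ on one of the instances.

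Let $\nu_0$ be uniform on $\{\pm1\}$. Let $\nu_1$ be symmetric, with mass $5/8$ on $\{\pm\frac12\}$ and mass $3/8$ on $\{\pm\frac32\}$. Both have variance 1. Take $x_0=0$ and $S=\frac12\sqrt h\,\mathbb Z$, and let $\Delta/\sqrt h$ have the law

$$\big(1+\sqrt h\,\mu(x)z\big)\big((1-p)\nu_0+p\nu_1\big)(dz),\qquad|\mu|\le1.$$

Then (1) holds with $a=1$. Assumption A2(i) holds, and $\kappa$ is 4-Lipschitz on $S$ for the drifts used below.

Each step comes from $\nu_1$ with probability $p$, independently of the past. The state $X_k$ lies off $\sqrt h\,\mathbb Z$ exactly when an odd number of such steps has occurred. Thus, with $\psi(x)=\operatorname{dist}(x,\sqrt h\,\mathbb Z)^q$,

$$\mathbf E\psi(X_k)=\Big(\frac{\sqrt h}2\Big)^q\,\frac{1-(1-2p)^k}2.$$

For $k\le N$ and $p\le1/(2N)$, the derivative of the last fraction with respect to $p$ is at least $k/e$.

Compare $p_0=1/(4N)$ with $p_1=(1+t)p_0$, where $0<t\le1$. Given the type of a step, its law does not depend on $p$. We may therefore take

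$$\chi=\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{t^2}{3N}.$$

For part a, let $\mu=0$ and $f=\psi$. For part b, let $\mu=\psi$ and $f(x)=x$, so that $\alpha_N=h\sum_{k<N}\mathbf E\psi(X_k)$. In both cases the two values of $\alpha_N$ differ by at least $c'tN^{-q/2}$, with $c'>0$ absolute. Choosing $t=4\epsilon N^{q/2}/c'$ proves parts a and b.

For part c, take $p=0$ and $f(x)=x$, and compare the constant drifts $0$ and $4\epsilon$. Here we may take $\chi=16h\epsilon^2$. □

For Lipschitz payoffs, the number of simulator calls required therefore changes abruptly at the accuracy of the diffusion approximation. Above a constant multiple of $N^{-1/2}$, none are needed. Below a smaller constant multiple, order $\epsilon^{-2}$ calls are necessary in the worst case, and (8) attains this order in total work.

## 5 Implementation and Examples

It remains to construct $V_0,V_1,V_2$. We randomize Levi's parametrix series, following Bally and Kohatsu-Higa (2015), with importance sampling of the time increments as in Andersson and Kohatsu-Higa (2017). Transporting the frozen kernel by an unbounded drift is a device used by Delarue and Menozzi (2010). To obtain second derivatives, we bound the random operators in a Hölder norm.

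*Proof of Proposition 1.* Given $(\tau,x)$, replace the data by

$$\sqrt\tau\,\mu(x+\sqrt\tau\,\cdot),\qquad a(x+\sqrt\tau\,\cdot),\qquad\big(f(x+\sqrt\tau\,\cdot)-f(x)\big)/\sqrt\tau.$$

This does not increase the Lipschitz or ellipticity constants. It therefore suffices to treat $\tau=1$, $x=0$ and $f(0)=0$, with no restriction on $\mu(0)$. Below, $C$ and $C_1$ depend only on $d,L$, while $K$ may also depend on $\lambda$. For small $\lambda$ we will prove the bound $K\exp(C\lambda|\mu(0)|^2)$, which gives (3) after renaming $\lambda$.

Put $\omega(x)=1+|\mu(0)|+|x|$, and define

$$\|g\|_\beta=\sup_x\frac{|g(x)|}{e^{\beta\omega(x)^2}}+\sup_{x\ne x'}\frac{|g(x)-g(x')|}{|x-x'|^{1/2}\,e^{\beta(\omega(x)\vee\omega(x'))^2}}.$$

In particular, $\|f\|_\lambda\le K$.

*Step 1: random operators.* Let $\varphi_A$ be the $N(0,A)$ density. For $s\le1/(2L)$, define the kernels

$$Q_s(x,y)=\varphi_{sa(y)}(y-s\mu(y)-x),$$

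$$H_s(x,y)=(\mathcal L_x-\partial_s)Q_s=(\mu(x)-\mu(y))\cdot\nabla_xQ_s+\tfrac12(a(x)-a(y)):D_x^2Q_s.$$

Let $G$ be standard normal, let $b=8\sqrt L$, and put $y=x+s\mu(x)+b\sqrt s\,G$. For a kernel $T$, let $\hat Tg(x)$ be $T(x,y)g(y)$ divided by the density of $y$. We use the same $G$ for every $x$. Then $\mathbf E\hat Tg(x)=\int T(x,y)g(y)\,dy$.

For $T=D_x^iQ_s$ with $i\le2$, the weight multiplying $g(y)$ is $s^{-i/2}F_i(w,a(y))$, where

$$w=bG+\sqrt s\,(\mu(x)-\mu(y)),\qquad F_i(w,A)=(-1)^ib^d\,D^i\varphi_A(w)/\varphi_I(G).$$

Write $\omega=\omega(x)$ and $\zeta=1+|G|+\sqrt s\,\omega$. Then

$$|y-x|\le C\sqrt s\,\zeta,\qquad|w-bG|\le\tfrac12b|G|+Cs^{3/2}\omega.\tag{13}$$

For $L^{-1}I\le A\le LI$, the function $F_i$ and its first derivatives in $(w,A)$ are bounded by $C\exp(|G|^2/2-|w|^2/(3L))$. On the ball of values $w$ allowed by (13), they are therefore bounded by

$$\Theta=C\exp\big(-2|G|^2+Cs^3\omega^2\big).$$

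*Step 2: operator bounds.* The weight of $\hat Q_s$ is at most $\Theta$, and that of $\hat H_s$ is at most $Cs^{-1/2}\zeta\Theta$.

Now move $x$ to $x'$, where $\varrho=|x-x'|\le1$, and let $\omega$ denote the larger of its two values. Then $y$, $w$ and $a(y)$ change by at most $C\varrho$. The differences $a(x)-a(y)$ and $\mu(x)-\mu(y)$ change by at most

$$C\min(\varrho,\sqrt s\,\zeta)\le C\varrho^{1/2}s^{1/4}\zeta.$$

So both weights change by at most $C\varrho^{1/2}s^{-3/4}\zeta\Theta$. Pairs with $\varrho>1$ are covered by the pointwise bounds.

We also have

$$\omega(y)^2\le(1+C_1s)\omega^2+C_1|G|^2,\qquad\zeta\le K\exp\big(|G|^2+\lambda s\omega^2/2\big).$$

Choose an integer $m\ge2L$ so large that the term $Cs^3$ in $\Theta$ is at most $\lambda s/2$ for $s\le1/m$. For such $s$, for $\beta\le1/C_1$, and for every value of $G$, it follows that

$$\|\hat Q_sg\|_{\beta'}+\|\hat H_sg\|_{\beta'}\le Ks^{-3/4}\|g\|_\beta,\qquad\beta'=(1+C_1s)\beta+\lambda s.\tag{14}$$

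We estimate $\nabla Q_sg(x)$ and $D^2Q_sg(x)$, respectively, by

$$s^{-1/2}F_1(w,a(y))g(y)\quad\text{and}\quad s^{-1}\big[F_2(w,a(y))g(y)-F_2(bG,a(x))g(x)\big].\tag{15}$$

The subtracted term has mean zero, because $D^2\varphi_{a(x)}$ integrates to zero. Moreover, $|w-bG|+|a(y)-a(x)|\le C\sqrt s\,\zeta$ and $|y-x|^{1/2}\le Cs^{1/4}\zeta$. Hence both expressions in (15) are at most $Ks^{-3/4}e^{\beta'\omega(x)^2}\|g\|_\beta$ in absolute value.

Starting from $\beta=\lambda$, any composition of total duration at most 1 keeps $\beta\le2e^{C_1}\lambda$. So (14) may be iterated when $\lambda$ is small.

*Step 3: the series.* Let $s=1/m$ and $\|g\|_\beta<\infty$. By Step 1 and dominated convergence, $Q_rg\to g$ locally uniformly as $r\to0$. Also, $\sup_{t\le1}|Y(t)|$ has Gaussian tails with exponent depending only on $d,L$. All the functions above are therefore square integrable along $Y$ when $\lambda$ is small. Itô's formula for $Q_{s-r}g(Y(r))$ gives

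$$P_sg=Q_sg+\int_0^sP_rH_{s-r}g\,dr.$$

Iterating this identity yields

$$P_sg=\sum_{n\ge0}\ \int_{r_0+\dots+r_n=s}Q_{r_0}H_{r_1}\cdots H_{r_n}g\ dr_1\cdots dr_n.\tag{16}$$

Indeed,

$$\int_{r_0+\dots+r_n=s}\prod_{i=0}^nr_i^{-3/4}\,dr_1\cdots dr_n=\frac{\Gamma(1/4)^{n+1}s^{(n+1)/4-1}}{\Gamma((n+1)/4)}\triangleq c_n$$

decays faster than any exponential, so (14) makes the remainder tend to zero. The bounds on (15) justify differentiating (16) twice under the sum and the integrals.

*Step 4: sampling.* Draw $n\ge0$ with probability $2^{-n-1}$. Draw $(r_0,\dots,r_n)$ from the Dirichlet density $c_n^{-1}\prod r_i^{-3/4}$ on the simplex. With independent normals in the factors, set

$$\hat P=2^{n+1}c_n\Big(\prod_ir_i^{3/4}\Big)\hat Q_{r_0}\hat H_{r_1}\cdots\hat H_{r_n}.$$

This is unbiased for $P_{1/m}$. By (14), its norm between the relevant spaces is at most $\sup_n(2K)^{n+1}c_n<\infty$.

Let $V_0$ be the composition of $m$ independent copies of $\hat P$, applied to $f$ and evaluated at $0$. Obtain $V_1$ and $V_2$ by replacing the leftmost factor $\hat Q_{r_0}$ with the expressions in (15). All three are unbiased and bounded by $K\exp(2e^{C_1}\lambda\omega(0)^2)$. Evaluating them requires following one sequence of points, or two for $V_2$, with expected length $2m$. The expected work is thus at most $K$. □

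We close with some models to which Theorem 1 applies.

**Example 1.** *(Non-Gaussian innovations.)* Let $X_{k+1}=X_k+h\mu(X_k)+\sqrt h\,\sigma(X_k)\xi_{k+1}$, where $\mu$ and $\sigma$ are bounded and Lipschitz and $\sigma\sigma^\top$ is uniformly elliptic. The $\xi_k$ are iid with mean zero, identity covariance and a finite fourth moment, and their law is otherwise arbitrary. Then A1–A3 hold with $a=\sigma\sigma^\top+h\mu\mu^\top$.

**Example 2.** *(Continuous time.)* Suppose that a Markov jump process, uniformized at rate $N$, yields a chain satisfying A1–A3. Then Theorem 1 extends to its state at time 1. Draw the Poisson number $n$ of steps, which takes bounded expected work (Devroye 1986). If $N/2\le n\le2N$, use (8) with $n$ in place of $N$ and with $\mu,a$ multiplied by $n/N$. The assumptions then hold with $4L$ in place of $L$. Otherwise, simulate the $n$ steps directly. This adds bounded expected work, by the Poisson tail bound. It also adds a bounded second moment, since $\mathbf E|X_n-x_0|^2\le Ce^{Cn/N}$ for each $n$.

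**Example 3.** *(Many-server networks in heavy traffic.)* Consider $d$ stations, each with $n$ exponential servers, with service rates $\nu_i$ and routing probabilities $p_{ij}$. Station $i$ has external Poisson arrivals at rate $n\xi_i$, with $\xi_i$ bounded away from zero. Suppose that $\beta_i=\sqrt n\,(\xi_i+\sum_j\nu_jp_{ji}-\nu_i)$ stays bounded. Center the station populations at $n$, divide by $\sqrt n$, and assume a bounded initial state. The drift is

$$\mu_i(x)=\beta_i+\nu_ix_i^--\sum_j\nu_jp_{ji}x_j^-.$$

Both $a$ and $\kappa$ are affine in the busy fractions $(1-x_i^-/\sqrt n)^+$, and the external arrivals make $a$ uniformly elliptic. Example 2 applies with $N$ of order $n$. Transient expectations of Lipschitz functions of the scaled state can therefore be estimated without bias, with work and variance bounded in the number of servers.

Our results do not cover reflecting boundaries, degenerate diffusion matrices, discontinuous payoffs or steady-state expectations. The constants depend on the dimension and have not been optimized, and we report no numerical experiments. The RMSE bound is uniform in $N$, but sample-based confidence intervals will reflect the correction only when the budget is large compared with $N$.
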